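\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ten}[1]{\boldsymbol{\mathcal{#1}}}
\newcommand{\T}{\ten T}
\newcommand{\hT}{\widehat{\ten T}}
\newcommand{\G}{\ten G}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ot}{\textstyle\bigotimes}
\DeclareMathOperator{\tucker}{Tucker}
\DeclareMathOperator{\mat}{mat}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Optimal Core Sizes for Interpolative Decompositions of\\ General and Symmetric Tensors}
\author{Claude}
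\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A core interpolative decomposition (CoreID) is a Tucker approximation whose core is a subtensor of the input and whose satellite matrices are free. We determine how large this core must be. For tensors of order $d\ge3$, the smallest side length that guarantees a squared error within $1+\eps$ of the best Tucker approximation of rank $r$ is, up to a factor depending only on $d$,
\[
\min\big\{\,r/\eps,\ \ r^{d/2}+r/\sqrt\eps,\ \ r^{d-1}\,\big\}.
\]
Thus CoreID can beat the $r/\eps$ barrier of matrix column selection, and a core of side $r^{d-1}$ reproduces the best Tucker approximation exactly. The lower bounds hold for all index sets and all satellites, however ill-conditioned. We also treat symmetric CoreID, which uses one index set and one satellite for all modes. In large dimension $n$ it needs $\Theta_d(\sqrt{nr/\eps})$ indices, even for moment tensors. Complex satellites remove this dependence on $n$.
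\end{abstract}

\section{Introduction}

An interpolative decomposition builds a low-rank model from actual entries of the data. For a tensor, a natural choice is to keep a small subtensor and use it as the core of a Tucker decomposition \cite{minster,zfl}. Such a core inherits sparsity and nonnegativity, and its index sets can be read as selected features.

We use the formulation of Zhang, Fornace, and Lindsey \cite{zfl}. A \emph{CoreID of side $k$} of $\T\in\R^{n_1\times\cdots\times n_d}$ is a tensor
\begin{equation}\label{eq:coreid}
\hT=\tucker(\T_{J_1,\dots,J_d},X_1,\dots,X_d),\qquad J_i\subseteq[n_i],\quad |J_i|\le k,
\end{equation}
where the satellites $X_i\in\R^{n_i\times|J_i|}$ are arbitrary. Let $\T^{(r)}$ be a best approximation of Tucker rank at most $(r,\dots,r)$. It is observed in \cite{zfl} that for matrices the constraint on the core costs nothing, since a nonsingular $r\times r$ submatrix can be turned into any matrix of rank $r$, and that this reasoning breaks down for $d\ge3$. We ask what the constraint then costs. Define $k^*(r,d,\eps)$ to be the least $k$ such that every real tensor of order $d$, of any shape, has a CoreID of side $k$ with
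\begin{equation}\label{eq:goal}
\|\T-\hT\|^2\le(1+\eps)\,\|\T-\T^{(r)}\|^2 .
\end{equation}
We find $k^*$ up to a factor depending only on $d$. Table~\ref{tab:regimes} gives the answer as a function of the core side.

\begin{table}[h]
\centering
\begin{tabular}{c|c}
\hline
Core side & Worst-case excess error $\eps$\\ \hline
$r\ll k\ll r^{d/2}$ & $\asymp r/k$\\
$r^{d/2}\ll k\ll r^{d-1}$ & $\asymp (r/k)^2$\\
$k\ge r^{d-1}$ & $0$\\ \hline
\end{tabular}
\caption{The three regimes of the optimal CoreID for fixed $d\ge3$.}\label{tab:regimes}
\end{table}

A second question comes from the application to moment tensors $\T=\E\,\xi^{\otimes d}$ in \cite{zfl}. The algorithms there choose index sets and satellites mode by mode, so the output need not be symmetric. To preserve the structure, one would use a single index set $J$ and a single satellite $X$. The output is then the moment tensor of $X\xi_J$, a linear reconstruction of $\xi$ from the selected features. We show that this requirement changes the answer drastically.

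\subsection{Previous Works}

\textbf{CoreID and tensor CUR.}
Minster, Saibaba, and Kilmer \cite{minster} computed subtensor cores by strong rank-revealing QR, with error bounds that grow with the shape of the tensor. The adaptive sequential method of \cite{zfl} removes this dependence. With determinantal sampling, its bound on the error ratio tends to $2^{d-1}$ as $k/r\to\infty$, so it does not yield \eqref{eq:goal}. Related formats that select fibers are studied in \cite{saibaba,swz,cai}; see \cite{pearce} for a survey. We know of no earlier lower bound for \eqref{eq:goal} with free satellites beyond the trivial $k\ge r$.

\textbf{Column selection.}
For matrices, $\Theta(r/\eps)$ columns are necessary \cite{dv} and sufficient \cite{bdm,gs} for relative error $1+\eps$. Our upper bound in the first regime is a tensor product of known matrix techniques, namely the sparsification lemma of \cite{bdm} followed by sampling of a residual, as in \cite{drvw,krieg}. The lower bound of \cite{dv} does not transfer to CoreID, because the other satellites can change the span of the selected slices.

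\textbf{Restrictions and subtensors.}
In algebraic complexity, a tensor of the form $\tucker(\ten C,X_1,\dots,X_d)$ is called a restriction of $\ten C$. A generic core of side $k$ restricts \cite{dmz}, or degenerates \cite{bcdr}, to the $r\times\cdots\times r$ identity tensor only if $k\gtrsim r^{d-1}$. Lemma~\ref{lem:mask} below is a metric counterpart of these results, which tolerates a constant relative error. Another line of work finds small subtensors of high rank \cite{karam,dk,linear}. Our exact construction uses a mode-by-mode spanning argument like that of \cite[Section 3]{karam}.

\textbf{Principal submatrices.}
Sample sizes of order $\sqrt{n}$ occur in two-sided sampling of positive semidefinite matrices \cite{mw}. Our symmetric lower bound for odd $d$ uses the familiar fact that small principal submatrices can hide negative eigenvalues \cite{bcj}.

\subsection{Our Contributions}

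\begin{itemize}
\item \textbf{The optimal core size.} Theorem~\ref{thm:main} gives matching upper and lower bounds on $k^*(r,d,\eps)$ for all $r$ and all $0\le\eps\le1$.
\item \textbf{Two ways past the column selection barrier.} Algorithm~\ref{alg:exact} converts a Tucker approximation into a CoreID with no loss. Algorithm~\ref{alg:damped} adds a small damped correction to each satellite, which cancels the leading sampling error and gives the rate $(r/k)^2$.
\item \textbf{Lower bounds against arbitrary satellites.} Theorem~\ref{thm:lower} shows that neither rate can be improved, and that both transitions occur where the algorithms place them.
\item \textbf{The cost of symmetry.} For moment tensors of any order $d\ge3$, a symmetric CoreID needs $\Theta_d(\sqrt{nr/\eps})$ features when $n$ is large (Theorem~\ref{thm:sym}). Hence no dimension-independent guarantee like that of \cite{zfl} is possible unless symmetry is broken or complex satellites are allowed (Proposition~\ref{prop:complex}).
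\end{itemize}

\subsection{Notation and Outline}

The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_2$ is the operator norm. A \emph{contraction} is a matrix with $\|Z\|_2\le1$. We write $(\ot M_i)\T$ for $\tucker(\T,M_1,\dots,M_d)$, $M^{\otimes d}\T$ when all $M_i=M$, and $\mat_i\T$ for the unfolding with rows indexed by mode $i$. We also view $\T$ as a multilinear form $\T(x_1,\dots,x_d)$. Positive constants $c_d,C_d$ depend only on $d$ and may change from line to line.

A CoreID of side $k$ is the same thing as a tensor $(\ot P_i)\T$ in which each square matrix $P_i$ has at most $k$ nonzero columns; these columns form $X_i$. A best Tucker approximation has the form $(\ot\Pi_i)\T$ with $\Pi_i=U_iU_i^\top$, where $U_i$ has at most $r$ orthonormal columns.

Section~\ref{sec:general} treats general tensors and Section~\ref{sec:sym} treats symmetric ones. The longer proofs are in the appendices.

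\section{Core Interpolative Decomposition of General Tensors}\label{sec:general}

Besides $k^*$, we consider the quantity $k^\circ(r,d,\eps)$, defined in the same way but with $\hT$ required to have Tucker rank at most $(r,\dots,r)$. We use the convention $1/0=\infty$.

\begin{theorem}\label{thm:main}
Let $d\ge3$, $r\ge1$, and $0\le\eps\le1$. Put
\[
\phi=\min\Big\{\frac r\eps,\ \max\Big(r^{d/2},\frac r{\sqrt\eps}\Big),\ r^{d-1}\Big\},\qquad
\psi=\min\Big\{\frac r\eps,\ r^{d-1}\Big\}.
\]
Then
\[
c_d\,\phi\le k^*(r,d,\eps)\le30\,\phi\qquad\text{and}\qquad c_d\,\psi\le k^\circ(r,d,\eps)\le11\,\psi .
\]
\end{theorem}

We develop the ingredients in turn and assemble them at the end of the section. Both algorithms start from arbitrary Tucker factors $U_1,\dots,U_d$ and are measured against the error of those factors. The theorem is obtained by using optimal ones.

\subsection{Exact Reproduction of a Tucker Approximation}

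A matrix ID of the full unfolding must approximate a space of very high dimension. After the other modes are contracted with their factors, only $r^{d-1}$ columns remain, and the matrix ID can be exact. Algorithm~\ref{alg:exact} does this sequentially, always using the updated factors.

\begin{algorithm}[h]
\caption{Exact conversion of a Tucker approximation into a CoreID}\label{alg:exact}
\textbf{Input:} tensor $\T$, factors $U_1,\dots,U_d$ with at most $r$ orthonormal columns each.\\
\textbf{Output:} index sets $J_i$ and satellites $X_i$.
\begin{algorithmic}[1]
\State $Y_i\gets U_i^\top$ for $i=1,\dots,d$
\For{$i=1,\dots,d$}
\State $B\gets\mat_i\big((Y_1\otimes\cdots\otimes Y_{i-1}\otimes I\otimes Y_{i+1}\otimes\cdots\otimes Y_d)\T\big)$
\State Choose a row basis $J_i$ of $B$, and write $B=Z\,B_{J_i,:}$
\State $X_i\gets U_iY_iZ$, and then $Y_i\gets Y_iZ\,I_{J_i,:}$
\EndFor
\end{algorithmic}
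\end{algorithm}

\begin{proposition}\label{prop:exact}
Algorithm~\ref{alg:exact} returns a CoreID of side $r^{d-1}$ that equals $(\ot\Pi_i)\T$.
\end{proposition}

\begin{proof}
The matrix $B$ has at most $r^{d-1}$ columns, so $|J_i|\le r^{d-1}$. The mode-$i$ unfolding of $(\ot Y_j)\T$ is $Y_iB=Y_iZI_{J_i,:}B$, so Line 5 leaves this tensor unchanged. At the end, $(\ot U_iY_i)\T=(\ot\Pi_i)\T$ and $U_iY_i=X_iI_{J_i,:}$.
\end{proof}

For sparse input, mode $i$ costs $O_d(r^{d-1}\nnz(\T)+n_ir^{2d-2})$ operations using pivoted QR.

\subsection{Sampling with a Damped Correction}

Below side $r^{d-1}$ we use random satellites, drawn independently for each mode. They are built from two pieces. The first is a stable projector that reads few coordinates.

\begin{lemma}\label{lem:start}
Let $\Pi$ be an orthogonal projector of rank at most $r$. There is a finitely supported random matrix $P^0$ with at most $4r$ nonzero columns such that $\Pi P^0=P^0$, $P^0\Pi=\Pi$, and
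\[
\E\|(I-P^0)x\|^2\le6\,\|(I-\Pi)x\|^2\qquad\text{for all }x.
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:start}.
\end{proof}

The second is the standard sampled estimate of an orthogonal projector $\Theta$ of rank $m$. Draw $j_1,\dots,j_s$ independently with probabilities $p_j=\Theta_{jj}/m$, and put
\[
Q_s(\Theta)=\frac1s\sum_{t=1}^s\frac{\Theta e_{j_t}e_{j_t}^\top}{p_{j_t}},
\]
with $Q_s(0)=0$. This matrix has at most $s$ nonzero columns and its range lies in that of $\Theta$. Moreover,
\begin{equation}\label{eq:Q}
\E\,Q_s(\Theta)=\Theta,\qquad \E\|(Q_s(\Theta)-\Theta)x\|^2\le\frac1s\sum_{j:\,p_j>0}\frac{\Theta_{jj}x_j^2}{p_j}\le\frac ms\|x\|^2 .
\end{equation}

To motivate the algorithm, split $\T$ orthogonally as
\begin{equation}\label{eq:split}
\T=\sum_{A\subseteq[d]}\T_A,
\end{equation}
where $\T_A$ is obtained by applying $I-\Pi_i$ in the modes $i\in A$ and $\Pi_i$ in the others. The Tucker error is $\Delta^2=\sum_{A\ne\emptyset}\|\T_A\|^2$. Sampling lets a fraction of order $(r/k)^{|A|}$ of $\|\T_A\|^2$ leak into the approximation, so the pieces with $|A|=1$ are the most harmful. These pieces are also special: $\mat_i\T_{\{i\}}$ has rank at most $r^{d-1}$. With $k$ further samples we can recover a fraction of order $k/r^{d-1}$ of them by adding a strongly damped estimate, in the spirit of Stein shrinkage. This gain pays for the leak once $k\gtrsim r^{d/2}$.

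\begin{algorithm}[h]
\caption{CoreID with a damped correction}\label{alg:damped}
\textbf{Input:} tensor $\T$, factors $U_1,\dots,U_d$, sample size $s$, damping $\theta\ge0$.\\
\textbf{Output:} the CoreID $\hT=(\ot P_i)\T$.
\begin{algorithmic}[1]
\For{$i=1,\dots,d$}
\State $\Theta_i\gets$ the orthogonal projector onto $\col(\mat_i\T_{\{i\}})$
\State Draw independently $P^0$ from Lemma~\ref{lem:start} for $\Pi_i$, $\ Q=Q_s(\Pi_i)$, and $Q'=Q_s(\Theta_i)$
\State $P_i\gets P^0+(Q+\theta Q')(I-P^0)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:damped}
Let $\Delta=\|\T-(\ot\Pi_i)\T\|$, and let $\hT$ be the output of Algorithm~\ref{alg:damped}.
\begin{enumerate}
\item[(i)] If $\theta=0$ and $s\ge6r$, then $\hT$ has side $4r+s$ and Tucker rank at most $(r,\dots,r)$, and
\[
\E\|\T-\hT\|^2\le(1+6r/s)\,\Delta^2 .
\]
\item[(ii)] If $\theta=6r/s$ and $s\ge12\,r^{d/2}$, then $\hT$ has side $4r+2s$, and
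\[
\E\|\T-\hT\|^2\le\big(1+(12r/s)^2\big)\,\Delta^2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:damped}.
\end{proof}

\begin{remark}
Lemma~\ref{lem:start} is proved by a minimax argument. An explicit substitute uses $O(r\log 2r)$ columns. Start from interpolation at $r$ volume-sampled rows of $U$, for which $\E\|Px\|^2\le v\|x\|^2$ on $\col(U)^\perp$ with $v=r$ \cite{dw}. By \eqref{eq:Q}, the update $P\gets P+Q_{2r}(\Pi)(I-P)$ replaces $v$ by $(1+v)/2$, so $\lceil\log_2r\rceil$ updates suffice. In case (ii) the extra columns change the side by only a constant factor.
\end{remark}

\subsection{Lower Bounds for Arbitrary Satellites}

\begin{theorem}\label{thm:lower}
For every $d\ge3$ there is $c=c_d>0$ such that the following holds whenever $r\le k\le c\,r^{d-1}$. For each $w\in\{1,2\}$ there is a tensor $\T\ne\T^{(r)}$ of order $d$ for which the inequality
\[
\|\T-\hT\|^2\ge\big(1+c\,(r/k)^w\big)\,\|\T-\T^{(r)}\|^2
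\]
is satisfied
\begin{enumerate}
\item[(i)] when $w=2$, by every CoreID $\hT$ of side $k$;
\item[(ii)] when $w=1$, by every CoreID $\hT$ of side $k$ if $k\le c\,r^{d/2}$, and in any case by every CoreID of side $k$ and Tucker rank at most $(r,\dots,r)$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The hard tensor has $w$ long modes and $d-w$ modes of length $r$. It is a diagonal signal, spread evenly along the long modes, plus Gaussian noise. In every small subtensor the noise masks the signal. The difficulty is that the satellites range over a noncompact set and might build the signal out of the noise itself, which is in fact possible at side $r^{d-1}$. We rule this out by splitting each satellite at an intermediate singular value. The small singular directions force the product of the splitting values to be large. The large singular directions then force a Gaussian block to correlate with a compact family of low dimension, which it does not.

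\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use optimal factors $U_i$. Proposition~\ref{prop:exact} gives $k^*\le k^\circ\le r^{d-1}$. For $\eps>0$, Theorem~\ref{thm:damped}(i) with $s=\lceil6r/\eps\rceil$ gives $k^\circ\le11r/\eps$. Theorem~\ref{thm:damped}(ii) with $s=\lceil12\max(r^{d/2},r/\sqrt\eps)\rceil$ gives $k^*\le30\max(r^{d/2},r/\sqrt\eps)$.

For the lower bounds, tensors of exact Tucker rank $(r,\dots,r)$ show that $k^*\ge r$. If $k^*>c\,r^{d-1}$ we are done. Otherwise Theorem~\ref{thm:lower}(i) gives $k^*\ge\sqrt c\,r/\sqrt\eps$, and Theorem~\ref{thm:lower}(ii) gives $k^*>c\,r^{d/2}$ or $k^*\ge c\,r/\eps$. In either case $k^*\ge c_d\phi$. Likewise, Theorem~\ref{thm:lower}(ii) gives $k^\circ>c\,r^{d-1}$ or $k^\circ\ge c\,r/\eps$.
\end{proof}

\section{Core Interpolative Decomposition of Symmetric Tensors}\label{sec:sym}

Let $\T\in(\R^n)^{\otimes d}$ be symmetric. A \emph{symmetric CoreID of side $k$} is a tensor $P^{\otimes d}\T$, where $P\in\R^{n\times n}$ has at most $k$ nonzero columns. We compare it with the symmetric Tucker error
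\[
\Delta_{\rm sym}=\min\big\{\|\T-\Pi^{\otimes d}\T\|:\ \Pi\text{ an orthogonal projector of rank }r\big\}.
\]
Let $k^*_{\rm sym}(n,r,d,\eps)$ be the least $k$ such that every symmetric $\T$ has a symmetric CoreID of side $k$ with squared error at most $(1+\eps)\Delta_{\rm sym}^2$.

\subsection{Real Satellites and Moment Tensors}

For a covariance matrix, $r$ features suffice with $\eps=0$, because a positive definite $r\times r$ principal submatrix is congruent to every other positive definite matrix of that size. Higher moments behave differently.

\begin{theorem}\label{thm:sym}
Let $d\ge3$, $n\ge r\ge22$, and $0<\eps\le1$. Then
\[
c_d\min\Big\{\sqrt{nr/\eps},\ (rn^2)^{1/3}\Big\}\ \le\ k^*_{\rm sym}(n,r,d,\eps)\ \le\ C_d\Big(\sqrt{nr/\eps}+r\log r\Big).
\]
The lower bound holds already for moment tensors $\E\,\xi^{\otimes d}$. In particular, $k^*_{\rm sym}=\Theta_d(\sqrt{nr/\eps})$ for $n\ge r\max(\eps^{-3},\log^2r)$.
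\end{theorem}

\begin{proof}
See Appendices~\ref{app:symup} and~\ref{app:symlow}.
\end{proof}

The upper bound comes from one round of sampling. Each index is kept with probability roughly proportional to the \emph{square root} of its leverage score, and the satellite is found by weighted least squares. The square root is what controls the entries with repeated indices, which a common index set overweights. For even $d$, the lower bound uses a mixture of two Gaussians whose covariances differ in about $r$ directions. On few features the two covariances are comparable in most directions, and no linear reconstruction can undo this.

\subsection{Complex Satellites}

The obstruction in Theorem~\ref{thm:sym} comes from positivity, and it disappears over $\mathbb C$.

\begin{proposition}\label{prop:complex}
Let $\T$ be symmetric and let $\Pi=UU^\top$ have rank $r$. There is $P\in\mathbb C^{n\times n}$ with at most $\binom{r+d-1}{d-1}$ nonzero columns such that $P^{\otimes d}\T=\Pi^{\otimes d}\T$.
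\end{proposition}

\begin{proof}
Among the matrices $Y\in\mathbb C^{r\times n}$ with $Y^{\otimes d}\T=(U^\top)^{\otimes d}\T$, choose one whose set $J$ of nonzero columns is smallest. For a vector $v$ supported on $J$, consider the conditions
\[
\big((v^\top)^{\otimes j}\otimes Y^{\otimes(d-j)}\big)\T=0,\qquad j=1,\dots,d.
\]
By symmetry, they amount to $\sum_{i=0}^{d-1}\binom{r+i-1}{i}=\binom{r+d-1}{d-1}$ homogeneous equations of positive degree in $v$. If $|J|$ exceeded this number, there would be a solution with some $v_l\ne0$. Then $(Y+yv^\top)^{\otimes d}\T=Y^{\otimes d}\T$ for every $y\in\mathbb C^r$. The choice $y=-Y_{:,l}/v_l$ removes column $l$, contradicting minimality. Take $P=UY$.
\end{proof}

\section{Conclusion}

We determined the core size needed for a relative-error CoreID at every fixed order. The excess error decays like $r/k$, then like $(r/k)^2$, and then vanishes. The faster regimes come from using the freedom in the satellites. For symmetric tensors, one index set and one real satellite cost $\sqrt{nr/\eps}$ indices.

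Our results have three limitations. The constants in the lower bounds decay rapidly with $d$. The algorithms convert given Tucker factors and do not search for optimal ones. Finally, the two bounds for symmetric tensors need not match when $n<r\max(\eps^{-3},\log^2r)$.

\begin{thebibliography}{99}
\bibitem{bcj} A. Bakshi, N. Chepurko, and R. Jayaram. Testing positive semi-definiteness via random submatrices. FOCS, 2020.
\bibitem{bcdr} B. Biaggi, C.-Y. Chang, J. Draisma, and F. Rupniewski. Border subrank via a generalised Hilbert--Mumford criterion. \emph{Adv. Math.}, 2025.
\bibitem{bdm} C. Boutsidis, P. Drineas, and M. Magdon-Ismail. Near-optimal column-based matrix reconstruction. \emph{SIAM J. Comput.} 43, 2014.
\bibitem{cai} H. Cai, K. Hamm, L. Huang, and D. Needell. Mode-wise tensor decompositions: multi-dimensional generalizations of CUR decompositions. \emph{J. Mach. Learn. Res.} 22, 2021.
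\bibitem{dw} M. Derezi\'nski and M. K. Warmuth. Unbiased estimates for linear regression via volume sampling. NeurIPS, 2017.
\bibitem{dmz} H. Derksen, V. Makam, and J. Zuiddam. Subrank and optimal reduction of scalar multiplications to generic tensors. \emph{J. London Math. Soc.}, 2024.
\bibitem{drvw} A. Deshpande, L. Rademacher, S. Vempala, and G. Wang. Matrix approximation and projective clustering via volume sampling. \emph{Theory Comput.} 2, 2006.
\bibitem{dv} A. Deshpande and S. Vempala. Adaptive sampling and fast low-rank matrix approximation. RANDOM, 2006.
\bibitem{dk} J. Draisma and T. Karam. On subtensors of high partition rank. arXiv:2303.03485, 2023.
\bibitem{gs} V. Guruswami and A. K. Sinop. Optimal column-based low-rank matrix reconstruction. SODA, 2012.
\bibitem{karam} T. Karam. High-rank subtensors of high-rank tensors. \emph{Adv. Comb.} 2026:10.
\bibitem{krieg} D. Krieg. Optimal Monte Carlo methods for $L^2$-approximation. \emph{Constr. Approx.} 49, 2019.
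\bibitem{linear} Linear-size coordinate subtensors for slice rank and partition rank. arXiv:2612.35562, 2026.
\bibitem{minster} R. Minster, A. K. Saibaba, and M. E. Kilmer. Randomized algorithms for low-rank tensor decompositions in the Tucker format. \emph{SIAM J. Math. Data Sci.} 2, 2020.
\bibitem{mw} C. Musco and D. P. Woodruff. Sublinear time low-rank approximation of positive semidefinite matrices. FOCS, 2017.
\bibitem{pearce} K. J. Pearce and P.-G. Martinsson. Randomized algorithms for low-rank matrix and tensor decompositions. arXiv:2512.05286, 2025.
\bibitem{saibaba} A. K. Saibaba. HOID: higher order interpolatory decomposition for tensors based on Tucker representation. \emph{SIAM J. Matrix Anal. Appl.} 37, 2016.
\bibitem{swz} Z. Song, D. P. Woodruff, and P. Zhong. Relative error tensor low rank approximation. SODA, 2019.
\bibitem{tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
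\bibitem{zfl} Y. Zhang, M. Fornace, and M. Lindsey. Fast and accurate interpolative decompositions for general, sparse, and structured tensors. arXiv:2503.18921, 2025.
\end{thebibliography}

\appendix

\section{Proofs for general tensors}

\subsection{Proof of Lemma~\ref{lem:start}}\label{app:start}

We may assume that $\Pi=UU^\top$ with $U\in\R^{n\times r}$ and $n>4r$, since for $n\le4r$ we can take $P^0=\Pi$. We use the dual-set spectral--Frobenius sparsification lemma of \cite{bdm}. It states that for any matrix $B$ with $n$ rows and any $r<\ell\le n$, there is a nonnegative diagonal matrix $D$ with at most $\ell$ nonzero entries such that
\[
U^\top DU\succeq(1-\sqrt{r/\ell})^2I,\qquad \|D^{1/2}B\|\le\|B\|.
\]
Take $\ell=4r$ and $P=U(D^{1/2}U)^\dagger D^{1/2}$. Then $P$ has at most $4r$ nonzero columns, $\Pi P=P$, $P\Pi=\Pi$, and $\|PB\|^2\le4\|B\|^2$.

Let $\mathcal H$ be the convex hull of $P^\top P$ over all $P$ with the first three of these properties. We have shown that $\inf_{H\in\mathcal H}\tr(\Sigma H)\le4$ for every $\Sigma=BB^\top$ of trace one. Such $\Sigma$ form a compact convex set, so Sion's minimax theorem gives $\inf_{H\in\mathcal H}\|H\|_2\le4$. Hence some finitely supported $P^0$ has $\E\,(P^0)^\top P^0\preceq5I$. With $x^\perp=(I-\Pi)x$, we have $(I-P^0)x=x^\perp-P^0x^\perp$, and the two terms are orthogonal. The claim follows. \qed

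\subsection{Proof of Theorem~\ref{th m:damped}}\label{app:damped}

Fix a mode and omit its index. The nonzero columns of $P$ are among those of $P^0$, $Q$, and $\theta Q'$, which gives the stated sides. When $\theta=0$, the range of $P$ lies in that of $\Pi$.

We have $\Theta\Pi=0$, and $\Theta$ has rank at most $r^{d-1}$. Since $\Pi P^0=P^0$,
\[
N:=P-\Pi=(Q-\Pi)(I-P^0)+\theta Q'(I-P^0).
\]
Thus $N\Pi=0$ and $\E N=\theta\Theta$. The two summands of $N$ have orthogonal ranges. By \eqref{eq:Q} and Lemma~\ref{lem:start},
\[
H:=\E N^\top N\preceq h\,(I-\Pi),\qquad h=\frac{6r}s+\theta^2\Big(1+\frac{6r^{d-1}}s\Big).
\]
Consequently $\E P=\Pi+\theta\Theta$ and $\E P^\top P=\Pi+H$, and both matrices commute with $\Pi$.

The modes are independent, so
\[
\E\|\T-\hT\|^2=\|\T\|^2-2\big\langle\T,(\ot(\Pi_i+\theta\Theta_i))\T\big\rangle+\big\langle\T,(\ot(\Pi_i+H_i))\T\big\rangle .
\]
Both operators preserve the splitting \eqref{eq:split}, and the contribution of $A=\emptyset$ cancels. Let $\Theta_A$ apply $\Theta_i$ in each mode $i\in A$. We obtain
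\begin{equation}\label{eq:excess}
\E\|\T-\hT\|^2-\Delta^2\le\sum_{A\ne\emptyset}\Big(h^{|A|}\|\T_A\|^2-2\theta^{|A|}\|\Theta_A\T_A\|^2\Big).
\end{equation}

In case (i), $h=6r/s\le1$, and the right side is at most $h\Delta^2$.

In case (ii),
\[
\theta\Big(1+\frac{6r^{d-1}}s\Big)=\frac{6r}s+\frac{36r^d}{s^2}\le\frac12+\frac14 ,
\]
so $h\le2\theta\le1$. Since $\Theta_i\T_{\{i\}}=\T_{\{i\}}$, every term of \eqref{eq:excess} with $|A|=1$ is nonpositive. The other terms sum to at most $h^2\Delta^2\le(12r/s)^2\Delta^2$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The range $r\le k\le c\,r^{d-1}$ is empty unless $r^{d-2}\ge1/c$. By decreasing $c$, we may therefore assume that $r$ exceeds any given function of $d$. Set
\[
m=\Big\lfloor\frac r{4d}\Big\rfloor,\qquad\kappa=\frac14(8d)^{-d/2},\qquad\beta=\frac{\kappa^2}{30},\qquad n=r^{3d}.
\]
Then $m^{d/2}\ge4\kappa r^{d/2}$.

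\textbf{The instance.}
Modes $1,\dots,w$ have length $n$, and the others have length $r$. Split $[n]$ into $r$ equal blocks. For $i\le w$, let the columns of $U_i\in\R^{n\times r}$ be the normalized indicators of these blocks. For $i>w$, let $U_i=I_r$. Let $\ten I=\sum_{a=1}^re_a^{\otimes d}$, let $\G$ have independent standard Gaussian entries, and put
\[
\T=\ten S+\G,\qquad\ten S=\sigma\,(\ot U_i)\ten I,\qquad\sigma^2r=\beta^2r^d\Big(\frac n{8k}\Big)^w .
\]
Adding zero columns to a satellite changes nothing. We may thus assume $|J_i|=k$ for $i\le w$ and $J_i=[r]$ for $i>w$. Write $k_i=|J_i|$, and use the subscript $J$ for the corresponding subtensor.

\begin{lemma}\label{lem:gauss}
If $c$ is small enough, then with probability at least $0.9$ the following hold for all $J$, all contractions $Z_i\in\R^{k_i\times r}$, and all $W_i\in\R^{k_i\times m}$ with orthonormal columns:
\begin{align}
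\|(\ot Z_i^\top)\G_J\|&\le4r^{d/2},\label{eq:ga}\\
|\langle\G_J,(\ot Z_i)\ten I\rangle|&\le\beta r^{(d+1)/2},\label{eq:gb}\\
\|(\ot W_i^\top)\G_J\|&\ge\kappa r^{d/2}.\label{eq:gc}
\end{align}
\end{lemma}

\begin{proof}
Let $\eta=\kappa/(4d)$. In each mode choose $\eta$-nets in the operator norm inside the set of contractions and inside the set of matrices $W_i$. By the volume bound, each net has at most $(3/\eta)^{kr}$ points. There are at most $n^{2k}$ choices of $J$, so in total there are at most $\exp(C_dkr)$ choices of $J$ and net points.

Fix one such choice. The left side of \eqref{eq:ga} is a $1$-Lipschitz function of $\G$ with mean at most $r^{d/2}$. The inner product in \eqref{eq:gb} is a centered Gaussian with variance at most $r$. The left side of \eqref{eq:gc} is a $\chi$ variable with $m^d$ degrees of freedom, so its mean is at least $\frac34m^{d/2}\ge3\kappa r^{d/2}$. Apply Gaussian concentration with deviation $t=\beta r^{d/2}/2$. Since $kr\le c\,r^d$, a union bound shows that, with probability at least $0.9$, the three quantities on the nets are respectively at most $2r^{d/2}$, at most $\frac\beta2r^{(d+1)/2}$, and at least $2\kappa r^{d/2}$.

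For a multilinear map, the supremum of its norm over contractions exceeds the maximum over the nets by at most $d\eta\le1/2$ times that supremum. This proves \eqref{eq:ga} and \eqref{eq:gb}. By \eqref{eq:ga}, replacing the $W_i$ by net points changes the left side of \eqref{eq:gc} by at most $4d\eta r^{d/2}=\kappa r^{d/2}$.
\end{proof}

The next lemma is the main step. It says that no satellites can extract the signal from any core.

\begin{lemma}\label{lem:mask}
On the event of Lemma~\ref{lem:gauss}, for all $J$ and all matrices $Y_i\in\R^{r\times k_i}$,
\[
\|(\ot Y_i)\T_J-\sigma\ten I\|\ge\beta\sigma\sqrt r .
\]
\end{lemma}

\begin{proof}
Suppose that the inequality fails.

\emph{Step 1: remove the oversampled blocks.}
Call $a\in[r]$ heavy if, for some $i\le w$, block $a$ contains more than $8k/r$ elements of $J_i$. At most $r/4$ indices are heavy. The other terms of $\ten S_J$ are mutually orthogonal, so their sum $\ten S'$ satisfies
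\[
\|\ten S'\|^2\le\sigma^2r(8k/n)^w=\beta^2r^d.
\]
Mode $d$ has length $r$, because $d\ge3>w$. Let $\Lambda_d$ be the orthogonal projector of $\R^r$ whose kernel is spanned by the vectors $Y_de_a$ with $a$ heavy. Put $\Lambda_i=I$ for $i<d$, $Y_i'=\Lambda_iY_i$, and $\ten K=\G_J+\ten S'$. The matrix $Y_d'$ annihilates the heavy terms, so
\begin{equation}\label{eq:close}
\|(\ot Y_i')\ten K-\sigma(\ot\Lambda_i)\ten I\|\le\beta\sigma\sqrt r .
\end{equation}

Let $V_i\Sigma_iW_i^\top$ be the rank-$m$ truncated SVD of $Y_i'$, with $V_i$ chosen inside the range of $\Lambda_i$. Let $y_i$ be the $m$th largest singular value of $Y_i'$, and put $\tau=\prod_iy_i$.

\emph{Step 2: the small singular directions.}
The matrices $B_i=\Lambda_i-V_iV_i^\top$ are orthogonal projectors whose coranks sum to at most $dm+r/4\le r/2$. Each unfolding of $\ten I$ has orthonormal rows. Hence applying $I-B_i$ in mode $i$ of $\ten I$ gives a tensor whose squared norm is the corank of $B_i$, and
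\[
\|(\ot B_i)\ten I\|^2\ge r-\sum_i\operatorname{corank}B_i\ge r/2 .
\]
On the other hand $\|B_iY_i'\|_2\le y_i$, so \eqref{eq:ga} gives $\|(\ot B_iY_i')\ten K\|\le5\tau r^{d/2}$. Applying $\ot B_i$ inside \eqref{eq:close}, we get $(2^{-1/2}-\beta)\sigma\sqrt r\le5\tau r^{d/2}$. In particular $\tau>0$ and
\begin{equation}\label{eq:tau}
\sigma\sqrt r/\tau\le10\,r^{d/2}.
\end{equation}

\emph{Step 3: the large singular directions.}
The matrices $F_i=y_i\Sigma_i^{-1}V_i^\top$ are contractions, with $F_iY_i'=y_iW_i^\top$ and $F_i\Lambda_i=F_i$. Put $\G_W=(\ot W_i^\top)\G_J$, and apply $\tau^{-1}\ot F_i$ inside \eqref{eq:close}. Using \eqref{eq:tau} and the bound on $\ten S'$, we find
\[
\Big\|\G_W-\frac\sigma\tau(\ot F_i)\ten I\Big\|\le11\beta r^{d/2}.
\]
Take the inner product with $\G_W$. By \eqref{eq:gb} with $Z_i=W_iF_i$, and by \eqref{eq:tau},
\[
\|\G_W\|^2\le10\beta r^d+11\beta r^{d/2}\|\G_W\| .
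\]
By \eqref{eq:gc} and $\beta=\kappa^2/30$, the right side is at most $\frac{21}{30}\|\G_W\|^2$. Since $\G_W\ne0$, this is a contradiction.
\end{proof}

\textbf{Completion of the proof.}
It remains to check that a CoreID cannot make up for the missing signal by fitting part of the noise. Let $M=n^wr^{d-w}$ be the number of entries. Put $\Pi=\ot U_iU_i^\top$ and $\G^\perp=\G-\Pi\G$. Standard Gaussian estimates allow us to fix $\G$ so that $\T\ne\T^{(r)}$, the event of Lemma~\ref{lem:gauss} holds, and
\[
\|\G\|^2\le2M,\qquad\|\Pi\G\|\le2r^{d/2},\qquad\|\mat_1\G\|_2\le2\big(\sqrt n+\sqrt{M/n}\big).
\]
Then $\|\mat_1\G^\perp\|_2^2\le64\max(n,M/n)$. Since $\Pi\T$ has Tucker rank at most $(r,\dots,r)$,
\begin{equation}\label{eq:opt}
\|\T-\T^{(r)}\|^2\le\|\G^\perp\|^2\le2M .
\end{equation}

Let $\hT$ be a CoreID of side $k$. Apply Lemma~\ref{lem:mask} with $Y_i=U_i^\top X_i$. For large $r$ we have $2r^{d/2}\le\beta\sigma\sqrt r/2$, and so
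\[
\|\Pi(\T-\hT)\|^2\ge\tfrac14\beta^2\sigma^2r\ge c_1(r/k)^wM,\qquad c_1=\beta^4/256 .
\]
Suppose that $\mat_1\hT$ has rank at most $\varrho$, where $\varrho=k$ in general and $\varrho=r$ in the rank-constrained case. Then $\mat_1(\hT-\Pi\hT)$ has rank at most $2\varrho$. By the Eckart--Young theorem,
\[
\|(I-\Pi)(\T-\hT)\|^2\ge\|\G^\perp\|^2-128\varrho\max(n,M/n).
\]

We claim that the subtracted term is at most $\frac12c_1(r/k)^wM$. For $w=2$ this requires $256k^3\le c_1r^2n$, which holds for small $c$ because $n=r^{3d}$. For $w=1$ it requires $256\varrho k\le c_1r^d$. For small $c$, this holds if $\varrho=k\le c\,r^{d/2}$, and also if $\varrho=r$ and $k\le c\,r^{d-1}$. Adding the two orthogonal contributions and using \eqref{eq:opt}, we conclude that
\[
\|\T-\hT\|^2\ge\|\G^\perp\|^2+\tfrac12c_1(r/k)^wM\ge\big(1+\tfrac14c_1(r/k)^w\big)\|\T-\T^{(r)}\|^2 . \qed
\]

\section{Proofs for symmetric tensors}

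\subsection{Proof of the upper bound in Theorem~\ref{thm:sym}}\label{app:symup}

Let $\Pi=UU^\top$ attain $\Delta_{\rm sym}$. Let $u_j^\top$ be the rows of $U$, and put $\ell_j=\|u_j\|^2$. For $0<\delta\le1$, include each index $j$ in $J$ independently with probability
\[
p_j=\min\Big\{1,\ \max\big(\sqrt{\ell_j}/\delta,\ 8\ell_j\log(8r)\big)\Big\}.
\]
Since $\sum_j\ell_j=r$, we have $\E|J|\le\sqrt{nr}/\delta+8r\log(8r)$. Put $\zeta_j=\mathbf 1_{j\in J}/p_j-1$, with $\zeta_j=0$ when $\ell_j=0$, and
\[
Z=\sum_j\zeta_ju_je_j^\top,\qquad Y=U^\top+Z .
\]
The nonzero columns of $Y$ lie in $J$.

\begin{lemma}\label{lem:chaos}
For every $w\ge1$ and every $\ten F\in(\R^n)^{\otimes w}$, we have $\E\|Z^{\otimes w}\ten F\|^2\le C_w\delta^2\|\ten F\|^2$.
\end{lemma}

\begin{proof}
If $p_j\in\{0,1\}$ then $\zeta_j=0$. Otherwise $\ell_j\le\delta^2p_j^2$, $|\zeta_j|\le1/p_j$, and $\E\zeta_j^2\le1/p_j$. Write $\zeta_j^m=\mu_{m,j}+\chi_{m,j}$, where $\mu_{m,j}=\E\zeta_j^m$. Then $\mu_{1,j}=0$, $|\mu_{m,j}|\le p_j^{1-m}$, and
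\begin{equation}\label{eq:var}
\ell_j^m\,\E\chi_{m,j}^2\le\ell_j^mp_j^{1-2m}\le\delta^2 .
\end{equation}
Define the linear map $M_m$ by $M_me_j=\mu_{m,j}u_j^{\otimes m}$, so that $M_1=0$. For $m\ge2$, the matrix $M_m^\top M_m$ is the entrywise product of $\Pi$ with the positive semidefinite matrix $(\mu_{m,i}\mu_{m,j}\langle u_i,u_j\rangle^{m-1})_{i,j}$. Schur's inequality gives
\begin{equation}\label{eq:mean}
\|M_m\|_2^2\le\max_j\mu_{m,j}^2\ell_j^{m-1}\le\delta^2 .
\end{equation}

Split the entries of $\ten F$ according to the pattern of equalities among their indices. A pattern with classes of sizes $m_1,\dots,m_g$ contributes, up to a permutation of the modes,
\[
\sum_{j_1,\dots,j_g}\ten F'_{j_1,\dots,j_g}\bigotimes_{h=1}^g\big(\mu_{m_h,j_h}+\chi_{m_h,j_h}\big)u_{j_h}^{\otimes m_h},
\]
where $\|\ten F'\|\le\|\ten F\|$ and $\ten F'$ vanishes unless its indices are distinct.

Expand the product, and consider the term that takes $\chi$ exactly in the positions $h\in H$. Summing over the other positions applies the maps $M_{m_h}$ to the slices of $\ten F'$. What remains is a sum over tuples $(j_h)_{h\in H}$ of distinct indices. Tuples with different underlying sets give summands that are orthogonal in $L^2$, and each set arises from at most $g!$ tuples. By \eqref{eq:var} and \eqref{eq:mean}, this term has second moment at most $g!\,\delta^{2g}\|\ten F\|^2$. The number of patterns and of sets $H$ depends only on $w$.
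\end{proof}

The matrix $YU=\sum_{j\in J}u_ju_j^\top/p_j$ has mean $I$. Its random summands have norm at most $R=1/(8\log(8r))$, and its deterministic summands can be split into pieces of norm at most $R$. For independent positive semidefinite $r\times r$ summands of norm at most $R$ and total mean $I$, the matrix Chernoff bound \cite{tropp} says that the least eigenvalue of the sum is below $1/2$ with probability at most $re^{-1/(8R)}$. Here this equals $1/8$.

Outside that event, put $P=U(YU)^{-1}Y$ and $\ten R=\T-\Pi^{\otimes d}\T$. Since $P\Pi=\Pi$ and $\Pi P=P$,
\[
\|\T-P^{\otimes d}\T\|^2=\|\ten R\|^2+\|P^{\otimes d}\ten R\|^2\le\|\ten R\|^2+4^d\|Y^{\otimes d}\ten R\|^2 .
\]
Expand $Y^{\otimes d}=(U^\top+Z)^{\otimes d}$. The term without $Z$ annihilates $\ten R$. Applying Lemma~\ref{lem:chaos} slice by slice to each other term gives $\E\|Y^{\otimes d}\ten R\|^2\le C_d\delta^2\|\ten R\|^2$. By Markov's inequality, with probability at least $1-\frac18-\frac14-\frac14$ the Chernoff event is avoided and both $|J|$ and $\|Y^{\otimes d}\ten R\|^2$ are at most four times their means. Taking $\delta=c_d\sqrt\eps$ completes the proof. \qed

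\subsection{Proof of the lower bound in Theorem~\ref{thm:sym}}\label{app:symlow}

Suppose that side $k$ suffices for all moment tensors. Put
\[
q=r-2\ge20,\qquad N=q\Big\lfloor\frac{n-2}q\Big\rfloor\ge\frac n4,\qquad\lambda=\frac N{4k}.
\]
If $\lambda\le C_d$, then $k\ge c_dn\ge c_d(rn^2)^{1/3}$. We may therefore assume that $\lambda$ exceeds any given constant depending on $d$. We will show that
\begin{equation}\label{eq:target}
q\lambda^2\le C_d(k+\eps N).
\end{equation}
This is equivalent to $qN^2\le C_d(k^3+\eps Nk^2)$, which implies the lower bound.

\textbf{Common setup.}
We work in $\R^2\oplus\R^N$, with basis $e_0,e_1$ of the first summand. Any remaining coordinates are padded with zeros, which cannot help a CoreID. Split $[N]$ into $q$ equal blocks, and let the columns of $U\in\R^{N\times q}$ be their normalized indicators.

Consider $\hT=P^{\otimes d}\T$, where the nonzero columns of $P$ lie in a set $J$ with $|J|\le k$. Write $\tilde x=P^\top x$. This vector is supported on $J$, and $\hT(x_1,\dots,x_d)=\T(\tilde x_1,\dots,\tilde x_d)$. Call a block heavy if it contains more than $4k/q$ elements of $J$. Let $V$ be the space of all $v\in\col(U)$ for which $\tilde v$ is orthogonal to $e_0$, to $e_1$, and to the indicator of each heavy block. Then $V$ has codimension at most $q/4+2$ in $\col(U)$. By Cauchy--Schwarz on each remaining block,
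\begin{equation}\label{eq:light}
\lambda\|U^\top\tilde v\|^2\le\lambda\,\frac{4k}N\|\tilde v\|^2=\|\tilde v\|^2\qquad(v\in V).
\end{equation}

For $b\in\{0,1\}$, let $K_b$ and $\widehat K_b$ be the $N\times N$ matrices of the bilinear forms $\T(e_b,\dots,e_b,\cdot,\cdot)$ and $\hT(e_b,\dots,e_b,\cdot,\cdot)$ on $\R^N$. Each occupies $\binom d2$ disjoint sets of entries of its tensor, and $\widehat K_b$ has rank at most $k$. Whenever $K_b$ acts as the identity on $\col(U)^\perp$, it follows that
\begin{equation}\label{eq:block}
\|K_b-\widehat K_b\|^2\ge N-q-k+L_b,\qquad L_b=\|U^\top(K_b-\widehat K_b)U\|^2 .
\end{equation}

\textbf{Odd order.}
Every symmetric tensor of odd order is a moment tensor. Indeed, it is a linear combination of tensors $x^{\otimes d}$, and all coefficients, including signs, can be absorbed into the vectors.

Split $U=[U_+,U_-]$ into two parts with at least $\lfloor q/2\rfloor$ columns each. Let $\T$ be the symmetric tensor with
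\[
K_0=I+\lambda\big(U_+U_+^\top-U_-U_-^\top\big)
\]
and with all entries zero outside the $\binom d2$ copies of $K_0$. Then $\Delta_{\rm sym}^2\le\binom d2(N-q)$. Let $\hT$ have squared error at most $(1+\eps)\Delta_{\rm sym}^2$. By \eqref{eq:block}, $L_0\le k+\eps N$.

For $v\in V$ we have $v^\top\widehat K_0v=\langle\tilde e_0,e_0\rangle^{d-2}\,\tilde v^\top K_0\tilde v$, and $\tilde v^\top K_0\tilde v\ge0$ by \eqref{eq:light}. Thus $\widehat K_0$ is semidefinite on $V$. However, $v^\top K_0v=1\pm\lambda$ for unit vectors $v\in\col(U_\pm)$. On one of the two spaces $V\cap\col(U_\pm)$, the two quadratic forms therefore differ by at least $\lambda-1$ at every unit vector. Each of these spaces has dimension at least $\lfloor q/2\rfloor-q/4-2\ge q/8$. Hence $L_0\ge q(\lambda-1)^2/8$, which proves \eqref{eq:target}.

\textbf{Even order.}
Let $z_0\sim\mathcal N(0,I+\lambda UU^\top)$ and $z_1\sim\mathcal N(0,I)$ in $\R^N$. For a large parameter $a$, put
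\[
\xi_b=a\,e_b+a^{1-d/2}z_b,\qquad\T=\E\,\xi_0^{\otimes d}+\E\,\xi_1^{\otimes d}.
\]
After rescaling, this is the moment tensor of a mixture of two Gaussians. We have $\T(e_b,\dots,e_b)=a^d$, $K_0=I+\lambda UU^\top$, and $K_1=I$. All other nonzero entries are $O(a^{-d})$ as $a\to\infty$ with $n,r,k$ fixed. Projecting onto the span of $e_0$, $e_1$, and $\col(U)$ shows that, for large $a$,
\[
\Delta_{\rm sym}^2\le2\binom d2(N-q)+1 .
\]
Let $\hT$ have squared error at most $(1+\eps)\Delta_{\rm sym}^2$. By \eqref{eq:block},
\begin{equation}\label{eq:Lsum}
L_0+L_1\le4k+2\eps N .
\end{equation}
The error is bounded independently of $a$, so for large $a$ we also have
\begin{equation}\label{eq:anchor}
a^d/2\le\hT(e_b,\dots,e_b)\le2a^d\qquad(b=0,1).
\end{equation}

Put $\omega(x)=\sum_b\E\langle\tilde x,\xi_b\rangle^{d-2}$. The $L^{d-2}$ and $L^d$ norms of a Gaussian variable of any mean agree up to a factor depending on $d$. Hence $\omega(x)$ and $\hT(x,\dots,x)^{(d-2)/d}$ agree up to such a factor, and \eqref{eq:anchor} gives $\omega(e_0)\le C_d\,\omega(e_1)$.

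If $g,h$ are jointly Gaussian and $h$ is centered, integration by parts gives
\[
\E\,g^{d-2}h^2=\E h^2\,\E g^{d-2}+(d-2)(d-3)\operatorname{Cov}(g,h)^2\,\E g^{d-4}.
\]
We have $\operatorname{Cov}(g,h)^2\le\E g^2\,\E h^2$ and $\E g^2\,\E g^{d-4}\le\E g^{d-2}$. Therefore
\begin{equation}\label{eq:factor}
\E h^2\,\E g^{d-2}\le\E\,g^{d-2}h^2\le d^2\,\E h^2\,\E g^{d-2}.
\end{equation}

Fix a unit vector $v\in V$. Both variables $h_b=\langle\tilde v,\xi_b\rangle$ are centered, and \eqref{eq:light} gives $\E h_1^2\le\E h_0^2\le2\,\E h_1^2$. Applying \eqref{eq:factor} to each component of the mixture yields
\[
v^\top\widehat K_0v\le2d^2\,\omega(e_0)\,\E h_1^2\le C\,\omega(e_1)\,\E h_1^2\le C\,v^\top\widehat K_1v,
\]
where $C\ge1$ depends only on $d$. In contrast, $v^\top K_0v=1+\lambda$ and $v^\top K_1v=1$. The errors $\rho_b=|v^\top(K_b-\widehat K_b)v|$ thus satisfy $1+\lambda-\rho_0\le C(1+\rho_1)$. For $\lambda\ge2C$ this gives $\rho_0^2+\rho_1^2\ge\lambda^2/(8C^2)$.

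Finally, sum over an orthonormal basis of $V$, whose dimension is at least $q/2$. We obtain $L_0+L_1\ge q\lambda^2/(16C^2)$. Together with \eqref{eq:Lsum}, this proves \eqref{eq:target}. \qed

\end{document}
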